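# Counting the Granular Approximations between the Lower and the Upper Fuzzy Rough Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A granular approximation replaces an inconsistent fuzzy set by a consistent one of smallest loss. For the $p$-quantile loss, it grows from the lower to the upper fuzzy rough approximation as $p$ goes from 0 to 1. We ask how many different approximations can occur along the way on $n$ instances. The answer depends on the $t$-norm, and we find its type of growth for every smooth Archimedean $t$-norm. There are four cases. For the Łukasiewicz $t$-norm, the maximum is exactly the number of gaps in the Farey sequence of order $n$, about $3n^2/\pi^2$. For the other Sugeno–Weber $t$-norms, it is $\exp((\log n)^{2+o(1)})$. For the remaining $t$-norms whose partial mappings are concave where positive, including the product, it is $2^{\Theta(n)}$. For all others, two instances already give a continuum. Didactic examples illustrate the results.

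## 1. Introduction

Data are inconsistent when instances that are related on the condition attributes carry decisions that contradict this relationship. Rough set theory [1] responds by enclosing the observed decision between two consistent sets, the lower and the upper approximation. Fuzzy rough sets [2] do the same when the relationship is a matter of degree. Kotłowski and Słowiński [3] replaced the two extremes by the consistent labeling of smallest loss. Palangetić, Cornelis, Greco and Słowiński [4] carried this idea over to $T$-preorder relations, where $T$ is a $t$-norm, and called the result a *granular approximation*. With the $p$-quantile loss, they obtain a family that connects the two fuzzy rough approximations and estimates the distribution of every membership degree.

In the examples of [4], this family is sampled at five values of $p$. We ask how many members it has. This number measures the size of the fitted model, and it decides whether the whole model can be listed.

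Related counts are known in statistics. Portnoy [5] studied the number of breakpoints of linear quantile regression on random data. For a crisp preorder and two classes, our family consists of the level sets of the isotonic regression. Rossellini, Barber, Ren and Soloff [6] used Farey fractions to show that this regression takes $(3(2\pi)^{-2/3}+o(1))n^{2/3}$ values in the worst case. We know of no corresponding result for fuzzy relations.

On the optimization side, [4] relates granular approximations to network flows. Parametric flow problems can have exponentially many breakpoints [7, 8], while parametric shortest paths have $n^{\Theta(\log n)}$ in the worst case, by results of Gusfield and Carstensen (see [9]). These results do not settle our question. Their lower bounds use freely chosen weights, whereas here all instances have the same weight in the loss. We show that the $t$-norm determines to what extent weights can be imitated. In particular, the Łukasiewicz $t$-norm is the only smooth Archimedean one for which the family has polynomial size.

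Section 2 fixes the notation, and Section 3 states the classification. Section 4 treats finiteness, the upper bounds and the exact Łukasiewicz count. Section 5 constructs data with many approximations. Section 6 gives examples, and Section 7 concludes. Three longer proofs are placed in Appendices A–C.

## 2. Preliminaries

### 2.1. Smooth Archimedean $t$-norms

Every continuous Archimedean $t$-norm has the form $T(a,b)=g(h(a)+h(b))$ [10]. Here $h:[0,1]\to[-\infty,0]$ is continuous and strictly increasing, $h(1)=0$, and $g$ is the inverse of $h$, extended by 0 below $h(0)$. Let $J=(h(0),0)$. We call $T$ *smooth* if $g$ is twice continuously differentiable with $g'>0$ on $J$, and we put
$$\kappa=g''/g'.$$

Let $r=g(-d)$ with $d\ge0$, and let $x,x-d\in J$. The partial mapping $T(r,\cdot)$ has derivative $g'(x-d)/g'(x)$ at $g(x)$, and
$$\frac{\partial}{\partial x}\log\frac{g'(x-d)}{g'(x)}=\kappa(x-d)-\kappa(x).\tag{1}$$
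Hence $\kappa$ is non-decreasing if and only if every partial mapping is concave where it is positive.

If $\kappa\equiv0$, then $T$ is the Łukasiewicz $t$-norm $T_L$. If $\kappa$ is a non-zero constant, then $g(x)=1+C(e^{\kappa x}-1)$. For $C=1$ this gives the product $T_P$. Otherwise it gives the *Sugeno–Weber* $t$-norm
$$T_\lambda(a,b)=\max\Big(0,\frac{a+b-1+\lambda ab}{1+\lambda}\Big),\qquad \lambda\in(-1,\infty),$$
with $\lambda=1/(C-1)$. The value $\lambda=0$ corresponds to $T_L$.

### 2.2. Granular approximations

Let $U$ be a set of $n$ instances, $R$ a $T$-preorder on $U$ (a reflexive, $T$-transitive fuzzy relation), and $\bar A:U\to[0,1]$ the observed fuzzy set. A fuzzy set $A$ is granularly representable, or *granular* for short, if
$$T(R(u,v),A(v))\le A(u)\qquad\text{for all }u,v\in U.$$
Constant sets are granular, and granular sets are closed under the pointwise operations $\wedge$ and $\vee$. A reflexive relation and its $T$-transitive closure have the same granular sets.

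For $0<p<1$, a granular set is *$p$-optimal* if, among all granular sets, it minimizes the $p$-quantile loss
$$F_p(A)=\sum_{u\in U}\Big(\big(A(u)-\bar A(u)\big)^+-p\big(A(u)-\bar A(u)\big)\Big).$$
Such a set exists by compactness. The next lemma holds for every continuous $t$-norm. Part (a) appears in [4] for two linear programs, and its proof here is the standard lattice argument [11].

**Lemma 2.1.**

(a) If $p<q$, $A$ is $p$-optimal and $B$ is $q$-optimal, then $A\le B$.

(b) The $p$-optimal set is unique for all but countably many $p$.

(c) If $B\le\bar A\le B'$ with $B,B'$ granular, then every $p$-optimal set lies between $B$ and $B'$.

*Proof.* Coordinate by coordinate, one checks that
$$F_p(A\wedge B)+F_q(A\vee B)=F_p(A)+F_q(B)-(q-p)\sum_u(A(u)-B(u))^+.$$
This gives (a). For $p=q$, it shows that two different $p$-optimal sets have a $p$-optimal meet and join, whose coordinate sums differ. By (a), the open intervals between these sums are disjoint for different $p$, which gives (b). If (c) failed for $A$, then $A\vee B$ or $A\wedge B'$ would have a smaller loss. ∎

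## 3. The number of granular approximations

Ties at isolated values of $p$ can create whole segments of optimal sets. We leave these out of the count.

**Definition 3.1.** A *quantile approximation* of $\bar A$ is a fuzzy set that is the only $p$-optimal set for some $p\in(0,1)$. We denote by $N_T(n)$ the supremum of the number of quantile approximations, over all $R$ and $\bar A$ on $n$ instances.

The quantile approximations form a chain by Lemma 2.1(a). Also, $N_T$ is non-decreasing, since we may add an instance unrelated to all others. The following is our main result.

**Proposition 3.1.** Let $T$ be a smooth Archimedean $t$-norm. Exactly one of the following cases holds, with constants $c,C>0$ that depend only on $T$.

1. $T=T_L$. Then, with $\phi$ denoting Euler's totient function,
$$N_T(n)=\sum_{m=1}^n\phi(m)\sim\frac{3n^2}{\pi^2}.$$
2. $T=T_\lambda$ with $\lambda\neq0$. Then, for large $n$,
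$$n^{c\log n/\log\log n}\le N_T(n)\le n^{C\log n}.$$
3. $T=T_P$, or $\kappa$ is non-decreasing and not constant. Then
$$c\,2^{n/4}\le N_T(n)\le(2n+1)4^n.$$
4. $\kappa$ fails to be non-decreasing. Then some data on two instances have a continuum of quantile approximations.

All lower bounds hold already for symmetric relations, that is, for $T$-equivalences.

*Proof.* The cases are exhaustive by Subsection 2.1. Case 1 is Proposition 4.3. Case 2 follows from Propositions 4.4 and 5.2, and case 3 from Propositions 4.2 and 5.1. Case 4 is Proposition 4.1. ∎

In [4], the loss is rescaled so that every nilpotent $t$-norm leads to the linear program for $T_L$, and every strict one to that for $T_P$. These two programs look alike, but the first has quadratically many solutions as $p$ varies, while the second can have exponentially many.

The Archimedean assumption matters. For $T=\min$, a quantile approximation takes its values among $0$, $1$ and the values of $\bar A$ and $R$. Indeed, the coordinates sharing any other value could be moved together in both directions, with a linear change of the loss. A chain of such sets has $O(n^3)$ members.

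## 4. Finiteness and upper bounds

From now on, $T$ is smooth and Archimedean. We first decide when the count is finite.

**Proposition 4.1.** If $\kappa$ fails to be non-decreasing, then a continuum of quantile approximations occurs for a $T$-equivalence on two instances.

*Proof.* Take $x_1<x_2$ in $J$ with $\kappa(x_1)>\kappa(x_2)$. Put $r=g(x_1-x_2)$ and $\tau=T(r,\cdot)$. By (1), $\tau'$ is positive and strictly increasing on an interval $[a_1,a_2]$ around $g(x_2)$.

Let $R(u,v)=R(v,u)=r$ and $\bar A=(\tau(a_1),a_2)$. All sets $(\tau(a),a)$ are granular. By Lemma 2.1(c), a $p$-optimal set has $A(v)=a\in[a_1,a_2]$, and then the best choice for $A(u)$ is $\tau(a)$. Up to a constant, the loss is $(1-p)\tau(a)-pa$. Each $a\in(a_1,a_2)$ is its only minimizer when $p/(1-p)=\tau'(a)$. ∎

**Proposition 4.2.** If $\kappa$ is non-decreasing, then $N_T(n)\le(2n+1)4^n$.

*Proof.* Along the chain of quantile approximations, the pair of sets $Z=\{A>\bar A\}$ and $W=\{A>0\}$ takes at most $2n+1$ values. Fix this pair and put $x_u=h(A(u))$ for $u\in W$. Then $x$ lies in the polyhedron $P\subseteq\mathbb R^W$ given by the difference constraints
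$$x_v-x_u\le-h(R(u,v))\qquad(u\ne v,\ R(u,v)>0)$$
and the following bounds on single variables:

- $x_u\le0$;
- $x_u\ge h(\bar A(u))$ on $Z$, and $x_u\le h(\bar A(u))$ on $W\setminus Z$;
- $x_v\le h(0)-h(R(u,v))$ whenever $u\notin W$ and $R(u,v)>0$.

Points of $P$ near $x$ correspond to granular sets. Hence, for a suitable $p$, the point $x$ is a strict local maximum on $P$ of $G(x)=\sum_u(p-\mathbf 1_Z(u))g(x_u)$.

Suppose that $x$ is not a vertex. Then the graph of tight difference constraints has a component $S$ in which no bound is tight, and $x_u\in J$ on $S$. The Karush–Kuhn–Tucker conditions give numbers $z_{uv}\ge0$, supported on tight constraints, with
$$(p-\mathbf 1_Z(u))g'(x_u)=\sum_w z_{wu}-\sum_v z_{uv}\qquad(u\in S).$$
For small $s>0$, the point $x+s\mathbf 1_S$ lies in $P$, and
$$\frac{d}{ds}G(x+s\mathbf 1_S)=\sum_{u,v\in S}z_{uv}\left(\frac{g'(x_v+s)}{g'(x_v)}-\frac{g'(x_u+s)}{g'(x_u)}\right)\ge0.$$
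The inequality holds because $x_v\ge x_u$ on a tight constraint and $g'(y+s)/g'(y)=\exp\int_y^{y+s}\kappa$ is non-decreasing in $y$. This contradicts strict maximality.

It remains to count the vertices, for which we use a familiar volume argument. Let $k=|W|$. At each vertex, choose $k$ independent tight constraints. Their integer outer normals and the origin span a simplex of volume at least $1/k!$ inside the normal cone. These simplices have disjoint interiors and lie in the $\ell_1$-ball of radius 2, whose volume is $4^k/k!$. So there are at most $4^k$ vertices. ∎

For $T_L$ the count is exact. The *Farey fractions* of order $n$ are the fractions in $[0,1]$ with denominator at most $n$. They leave $\sum_{m\le n}\phi(m)$ open gaps.

**Proposition 4.3.** For $T=T_L$, the $p$-optimal set is unique and constant on each Farey gap of order $n$. For every $n$, there are data with a $T_L$-equivalence for which all gaps give different sets.

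*Proof.* With $d=1-R$, the constraints read $A(v)-A(u)\le d(u,v)$.

Suppose that $A\ne B$ are both $p$-optimal. We may assume that $\max(B-A)>0$. Let $S$ be the set on which this maximum is attained. If $v\in S$ and $u\notin S$, then
$$A(v)-A(u)<B(v)-B(u)\le d(u,v),\qquad B(u)-B(v)<A(u)-A(v)\le d(v,u).$$
So $A+\varepsilon\mathbf 1_S$ and $B-\varepsilon\mathbf 1_S$ are granular for small $\varepsilon>0$. Each term of $F_p$ is convex, so their losses add up to at most $F_p(A)+F_p(B)$, and both are optimal. The derivative of $F_p$ at $A$ in direction $\mathbf 1_S$ therefore vanishes:
$$|\{u\in S:A(u)\ge\bar A(u)\}|=p|S|.$$
Thus $p$ is a Farey fraction.

By Proposition 4.2, finitely many optimal sets occur on a gap, and each is optimal on a relatively closed set of parameters. A gap is connected, so only one occurs.

For the second claim, let $U=\{1,\dots,n\}$ and
$$\bar A(i)=\frac{i}{n+1},\qquad d(i,j)=\frac{n^2+ij}{3n^2(n+1)}\quad(i\ne j).$$
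These distances lie strictly between $\frac1{3(n+1)}$ and $\frac2{3(n+1)}$. They satisfy the strict triangle inequality, and $1-d$ is a $T_L$-equivalence.

Suppose that one set $A$ is optimal for both $p_1$ and $p_2$, where $p_1<k/m<p_2$ and $1\le k<m\le n$. By Lemma 2.1(c), $0<A<1$, so $A$ can be shifted by small constants. Optimality gives
$$|\{A\ge\bar A\}|\ge p_2n>k,\qquad|\{A\le\bar A\}|\ge(1-p_1)n>m-k.$$
The values of $A$ differ by less than $1/(n+1)$. Hence $A>\bar A$ on the set $S^-$ of the first $k$ instances, and $A<\bar A$ on the set $S^+$ of the last $m-k$ instances.

Call a pair $(i,j)$ with $i\neq j$ *tight*, with tail $i$ and head $j$, if $A(j)-A(i)=d(i,j)$. By the strict triangle inequality, no instance is both a tail and a head. Every element of $S^-$ is a tail, since otherwise its value could be lowered. Similarly, every element of $S^+$ is a head.

Let $S=S^-\cup S^+$. The slope of $F_p$ along $\mathbf 1_S$ is $k-pm$, which is positive for $p_1$ and negative for $p_2$. So both directions $\pm\mathbf 1_S$ are blocked. There are thus tight pairs $(i,j)$ and $(i',j')$ with $i\in S^-$, $j'\in S^+$ and $j,i'\notin S$. In particular, $i<i'$ and $j<j'$. However,
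$$d(i,j)+d(i',j')=\big(A(j')-A(i)\big)+\big(A(j)-A(i')\big)\le d(i,j')+d(i',j),$$
which says that $(i'-i)(j'-j)\le0$. This is a contradiction. ∎

In [4], the extreme solutions at a tie are computed with parameters $p\pm\epsilon$ for an unspecified small $\epsilon$. For $T_L$, Proposition 4.3 shows that $\epsilon=n^{-2}$ always suffices.

**Proposition 4.4.** For $T=T_\lambda$ with $\lambda\ne0$, we have $N_T(n)\le n^{O(\log n)}$.

*Proof.* See Appendix A. ∎

## 5. Construction of data with many approximations

We first design examples in a model with freely chosen weights, and then turn them into data.

**Definition 5.1.** A *difference program* maximizes
$$\Omega_t(x)=\sum_{v\in V}\Big((a_vt-b_v)x_v+\tfrac12c_vx_v^2\Big)$$
over a non-empty polytope given by bounds $\underline x_v\le x_v\le\overline x_v$ and constraints $x_v-x_u\le d_{uv}$ for $(u,v)\in E$. The numbers $a_v>0$ are its *rates*. The program *exposes* a point if that point is the only maximizer for some $t\in\mathbb R$.

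Multiplying all rates by a common positive factor does not change the exposed points.

**Lemma 5.1.** Let a difference program expose $N$ points. Let $\omega>0$, and let $\xi\in J$ satisfy $\kappa(\xi)\ne0$. Suppose that for every $v$ there are positive integers $n_v^\pm$ and points $\xi_v^\pm\in J$ such that:

- either $\xi_v^-=\xi=\xi_v^+$, or $\xi_v^-<\xi<\xi_v^+$;
- $\kappa(\xi_v^-)$ and $\kappa(\xi_v^+)$ are not both zero;
- $a_v=n_v^-g'(\xi_v^-)=\omega n_v^+g'(\xi_v^+)$ and $c_v=a_v\big(\kappa(\xi_v^+)-\kappa(\xi_v^-)\big)$.

Then some data with a $T$-equivalence on $\sum_v(n_v^-+n_v^+)$ instances have at least $N$ quantile approximations.

*Proof.* See Appendix B. ∎

The first program doubles the number of exposed points at each level, as Zadeh's network does [7]. It also uses the approximation of a parabola by iterated tent maps (see [12]).

**Proposition 5.1.** If $T=T_P$, or if $\kappa$ is non-decreasing and not constant, then there is a constant $n_0$ with $N_T(4m+n_0)\ge2^m+1$ for all $m\ge1$.

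*Proof.* Take variables $y_0\in[-1,1]$ and $y_l,z_l$ for $1\le l\le m$. With $z_0=0$, impose
$$y_l\ge\max(y_{l-1},z_{l-1}),\qquad z_l\le\min(y_{l-1},z_{l-1})+2^{-l}.$$
Put $D_l=y_l-z_l$ and $\Sigma=\sum_{l=1}^m2^{1-l}D_l$. Then $D_l\ge|D_{l-1}|-2^{-l}$, with equality exactly when both displayed inequalities are equalities. In that case we call level $l$ *tight*. Let $X$ consist of the $2^m+1$ points at which all levels are tight and $y_0\in2^{1-m}\mathbb Z$.

We claim that $y_0^2-\Sigma$ is maximal exactly on $X$. Suppose that $j$ is the last level that is not tight. Make it tight, and recompute the later levels so that they stay tight. If $D_j$ drops by $s$, each later $D_l$ changes by at most $s$, so $\Sigma$ strictly decreases. We may therefore assume that all levels are tight. Summing the identities $D_{l-1}^2=(D_l+2^{-l})^2$ gives
$$y_0^2-\Sigma=D_m^2+\sum_{l=1}^m4^{-l}.$$
By induction, $|D_m|\le2^{-m}$ and $D_m+2^{-m}\equiv\pm y_0$ modulo $2^{1-m}$. This proves the claim.

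On $X$ we also have $y_l+z_l=y_0+1-2^{-l}$. In particular, we can restrict all variables to $[-1,1]$ without losing a point of $X$. Consider
$$\Omega_t=t\Big(a_0y_0+a_1\sum_{l=1}^m(y_l+z_l)\Big)+\gamma(y_0^2-\Sigma)-\varepsilon\Sigma.$$
Fix a point of $X$ with first coordinate $\bar y$, and let $t=2\varepsilon\bar y/(a_0+ma_1)$.

*The product.* Here $g=\exp$. Take $\gamma=0$, $\varepsilon=1$ and $a_0=1/2$. For $a_1=0$, the objective is $(y_0^2-\Sigma)+(2\bar yy_0-y_0^2)$, and the chosen point is its only maximizer. The program is linear, so this remains true for small $a_1>0$.

Choose $0<\omega<\min(a_0,a_1)$. Lemma 5.1 applies to the rates $\omega a_v$, with $n_v^\pm=1$, $\xi_v^+=\log a_v$, $\xi_v^-=\log(\omega a_v)$ and $\xi=\log\omega$. Thus $n_0=2$.

*Non-constant $\kappa$.* Choose $\xi^-<\xi<\xi^+$ with $\kappa(\xi^-)<\kappa(\xi^+)$ and $\kappa(\xi)\ne0$. One of the values $\kappa(\xi^\pm)$ is non-zero. Moving the corresponding point slightly, we obtain $n^-g'(\xi^-)=n^+g'(\xi^+)=:a_0$ for some positive integers $n^\pm$. Put
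$$a_1=g'(\xi),\qquad 2\gamma=a_0\big(\kappa(\xi^+)-\kappa(\xi^-)\big)>0.$$
The objective is convex, so every maximizer is a convex combination of maximizing vertices. There are finitely many vertices, so for small $\varepsilon>0$ all maximizing vertices lie in $X$. On $X$, the objective is $\varepsilon(2\bar yy_0-y_0^2)$ plus a constant. Hence the chosen point is exposed.

Apply Lemma 5.1 with $\omega=1$, using $\xi^\pm,n^\pm$ for $y_0$, and $\xi_v^\pm=\xi$, $n_v^\pm=1$ for the other variables. Thus $n_0=n^-+n^+$. ∎

This construction needs either very unequal rates or a quadratic term. A Sugeno–Weber $t$-norm supplies neither on few instances, so it requires a different program.

**Lemma 5.2.** For every sufficiently large integer $q$, there is a difference program with all $c_v=0$, and with integer rates of sum $q^{O(q)}$, that exposes $q^{q^2}$ points.

*Proof.* See Appendix C. ∎

**Proposition 5.2.** If $T\ne T_L$, then $N_T(n)\ge n^{c\log n/\log\log n}$ for some $c>0$ and all large $n$.

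*Proof.* Choose $\xi$ with $\kappa(\xi)\ne0$, and take the program of Lemma 5.2. Apply Lemma 5.1 to the rates $g'(\xi)a_v$, with $\omega=1$, $\xi_v^\pm=\xi$ and $n_v^\pm=a_v$. We obtain $q^{q^2}$ quantile approximations on $q^{O(q)}$ instances. Now take $q$ to be a small multiple of $\log n/\log\log n$, rounded down. ∎

## 6. Didactic Examples

The classification example of [4] uses $T_L$, the labels $\bar A=(0,0,1,1)$, and a symmetric relation with
$$R_{12}=0.917,\quad R_{13}=0.525,\quad R_{14}=0.208,\quad R_{23}=0.492,\quad R_{24}=0.292,\quad R_{34}=0.667.$$
By Proposition 4.3, the solution can change only at $\frac14,\frac13,\frac12,\frac23,\frac34$. Table 1 lists the whole family. Its last column certifies optimality by giving the multipliers of the constraints for the pairs $(1,3)$, $(2,3)$ and $(2,4)$.

| Range of $p$ | Quantile approximation | Multipliers |
|---|---|---|
| $(0,\frac12)$ | $(0,\ 0,\ 0.475,\ 0.708)$ | $p,\ 0,\ p$ |
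| $(\frac12,\frac23)$ | $(0.325,\ 0.292,\ 0.8,\ 1)$ | $1-p,\ 2p-1,\ 2-3p$ |
| $(\frac23,1)$ | $(0.525,\ 0.492,\ 1,\ 1)$ | $1-p,\ 1-p,\ 0$ |

*Table 1: All quantile approximations in the classification example.*

Next, consider the Schweizer–Sklar $t$-norms $\max(a^s+b^s-1,0)^{1/s}$ with $s>0$, for which $\kappa(x)=(1-s)/(1+sx)$. The count is quadratic for $s=1$, exponential for every $s>1$, and infinite for every $s<1$.

For instance, take $s=\frac12$ and two instances with labels 0 and 1 and similarity $\frac14$. For $0<p\le\frac13$, the $p$-optimal set is
$$\left(\Big(\frac{p}{2-4p}\Big)^2,\ \Big(\frac{1-p}{2-4p}\Big)^2\right).$$
It moves continuously from the lower approximation $(0,\frac14)$ to the upper approximation $(\frac14,1)$. With the rescaled loss of [4], only these two endpoints occur as unique solutions.

## 7. Conclusion and future work

We classified the smooth Archimedean $t$-norms by the number of granular approximations that the quantile loss can produce. This number is quadratic, quasi-polynomial, exponential or infinite, and the case can be read from $g''/g'$. Among these $t$-norms, only $T_L$ guarantees that polynomially many values of $p$ reveal the whole family.

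Two quantitative gaps remain. The exponents in case 2 differ by a factor $\log\log n$, and the base in case 3 is only located between $2^{1/4}$ and 4. Moreover, the data of Section 5 are finely tuned. The count for random data, or for similarities built from few attributes, is left open.

## Appendix A. Proof of Proposition 4.4

Along the chain, $Z=\{A>\bar A\}$ takes at most $n+1$ values. Fix one of them. Each corresponding quantile approximation is, for some $p$, the only maximizer of $\sum_u(p-\mathbf 1_Z(u))A(u)$ over the granular sets with $A\ge\bar A$ on $Z$ and $A\le\bar A$ outside $Z$.

Put $\beta_u=1+\lambda A(u)$, and add a constant coordinate $\beta_o=1$. All coordinates are positive, and their ratios are at most $K=\max(1+\lambda,(1+\lambda)^{-1})$. For $\lambda>0$, granularity reads
$$\beta_u\ge\frac{1+\lambda R(u,v)}{1+\lambda}\,\beta_v,$$
and for $\lambda<0$ the inequality is reversed. Bounds on single variables become comparisons with $\beta_o$.

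We thus obtain a polytope $P\subseteq\mathbb R^U$ defined by at most $2n^2$ constraints $\ell_e(\beta)=\beta_u-r_e\beta_v\ge0$. Here $0<r_e\le K$, because $P$ is non-empty. The objective is $\langle t\mathbf 1-b,\beta\rangle$, where $(t,b)=\operatorname{sign}(\lambda)(p,\mathbf 1_Z)$.

As in Lemma 2.1(a), maximizers increase with $t$. Call $t$ a *breakpoint* if the maximizer is not unique. Two different vertices can both be optimal for only one $t$, so there are finitely many breakpoints. The maximizer is constant between them, and it suffices to count them.

For a closed interval $I$, call a constraint *persistent* if it is tight at every maximizer for every $t\in I$. With the convention $w_o=0$, put
$$L(I)=\{w\in\mathbb R^U:\ell_e(w)=0\text{ for all persistent }e\}.$$
This space grows with $I$, and it is closed under coordinatewise absolute values. If $t$ is a breakpoint, then $L(\{t\})\ne\{0\}$. Let $\Lambda=\lceil2n^3K^2\rceil$.

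**Lemma A.1.** Let $t_0$ be the left endpoint of $I$. If $w\in L(I)$, $w\ge0$ and $\sum_uw_u=1$, then $|\langle b,w\rangle-t_0|\le\Lambda|I|$.

*Proof.* Let $\beta$ be a maximizer for $t_0$. By duality, there are $z_e\ge0$, supported on constraints that are tight at all maximizers for $t_0$, such that
$$\langle b-t_0\mathbf 1,y\rangle=\sum_ez_e\ell_e(y)\qquad(y\in\mathbb R^U,\ y_o=0).\tag{2}$$

Suppose that $z_e>0$ and that $e=(u,v)$ is slack at a maximizer $\beta'$ for some $t'\in I$. Then $t'>t_0$, so the coordinatewise ratio $\rho=\beta'/\beta$ satisfies $\rho_u>\rho_v\ge1=\rho_o$. Put $S=\{i:\rho_i\ge\rho_u\}\subseteq U$ and $y=\beta'\mathbf 1_S$.

A constraint $(i,j)$ with $i\in S$ and $j\notin S$ is slack at $\beta'$, since $\rho_i>\rho_j$. Hence $\beta'-\varepsilon y\in P$ for small $\varepsilon>0$, and therefore $\langle t'\mathbf 1-b,y\rangle\ge0$.

A constraint $(i,j)$ that is tight at $\beta$ has $\rho_i\ge\rho_j$, so its value at $y$ is non-negative. Also, $\ell_e(y)=\beta'_u$. Now (2) gives
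$$z_e\beta'_u\le\langle b-t_0\mathbf 1,y\rangle\le(t'-t_0)\langle\mathbf 1,y\rangle\le|I|\,nK\beta'_u.$$
Thus $z_e\le nK|I|$ for every constraint that is not persistent. Finally, apply (2) to $w$. Persistent constraints contribute nothing, and $|\ell_e(w)|\le K$ for the others. ∎

Suppose that the left endpoints of $I_1,I_2\subseteq I$ are more than $\Lambda(|I_1|+|I_2|)$ apart. Then $L(I_1)\cap L(I_2)=\{0\}$, since otherwise Lemma A.1 could be applied in both intervals to the normalized absolute value of a common vector. Consequently,
$$\dim L(I_1)+\dim L(I_2)\le\dim L(I).\tag{3}$$

Let $f(k)$ be the largest number of breakpoints in an interval with $\dim L(I)\le k$, so that $f(0)=0$. Take such an interval with at least two breakpoints, and shrink it until both endpoints are breakpoints. Cut it into $Q=7\Lambda^2$ closed pieces of equal length $\varepsilon$. Call a piece *heavy* if its space has dimension greater than $k/2$.

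By (3), all heavy pieces lie in one subinterval $I'$ of length at most $3\Lambda\varepsilon$. One endpoint of $I$ is at distance at least $Q\varepsilon/2>\Lambda|I'|$ from the left endpoint of $I'$. Applying (3) to this breakpoint and $I'$ gives $\dim L(I')\le k-1$. Hence
$$f(k)\le\max\big(1,\ f(k-1)+Qf(\lfloor k/2\rfloor)\big).$$

This recurrence is of the kind used by Kalai and Kleitman [13]. It gives $f(k)\le1+(k-1)Qf(\lfloor k/2\rfloor)$ for $k\ge1$, and by induction $f(k)\le(kQ)^{\log_2k}$. We conclude that
$$N_T(n)\le(n+1)\big(1+(7n\Lambda^2)^{\log_2n}\big)=n^{O(\log n)}.\qquad∎$$

## Appendix B. Proof of Lemma 5.1

We represent each variable by two groups of instances whose contributions to the loss cancel to first order. The second-order terms then reproduce $\Omega_t$.

*Splitting the variables.* Add to $E$ all loops $(v,v)$, with $d_{vv}=0$. Choose $M\ge|\underline x_u|+|\overline x_v|+|d_{uv}|$ for all $(u,v)\in E$. Let $\mathcal B$ be the box of pairs $x=(x^-,x^+)$ with
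$$\underline x_v\le x_v^-\le M,\qquad-M\le x_v^+\le\overline x_v.$$
Let $Q\subseteq\mathcal B$ be defined by $x_v^+-x_u^-\le d_{uv}$ for $(u,v)\in E$. It contains the least and the greatest corner of $\mathcal B$. Its face $Q_0=\{x\in Q:x^+=x^-\}$ is a copy of the polytope of the program.

The function $\ell(x)=\sum_va_v(x_v^+-x_v^-)$ vanishes on $Q_0$ and is negative elsewhere on $Q$. So there is $c>0$ with
$$\ell(x)\le-c\operatorname{dist}(x,Q_0)\qquad(x\in Q).\tag{4}$$
Indeed, this holds at the vertices for small $c$, and the distance is convex.

*The data.* Choose numbers $e_v^\pm$ with
$$a_v\big(\kappa(\xi_v^+)e_v^+-\kappa(\xi_v^-)e_v^-\big)=-b_v.$$
When $\xi_v^\pm=\xi$, take $e_v^-=0$. Translating $t$ adds the same number to every $b_v/a_v$, so we may assume that $e_v^+>2M$ for these $v$. Put $\zeta_v^\pm=\xi_v^\pm+\delta e_v^\pm$. For small $\delta>0$, we have $\zeta_v^+-\zeta_u^->2M\delta$ for all $u,v$.

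Take $n_v^\pm$ copies of an instance $v^\pm$, related to each other with degree 1. Define
$$A_x(v^\pm)=g(\zeta_v^\pm+\delta x_v^\pm),\qquad\bar A=A_{(\underline x,\overline x)}.$$
For $(u,v)\in E$, relate the copies of $u^-$ and $v^+$ symmetrically with degree $g(\zeta_u^--\zeta_v^+-\delta d_{uv})$. For small $\delta$, all these arguments of $g$ lie in $J$. Give all other pairs degree 0, and let $R$ be the $T$-transitive closure.

For $x\in\mathcal B$, we have $A_x(u^-)\le A_x(v^+)$, so one of the two constraints of each related pair holds automatically. The other one reads $x_v^+-x_u^-\le d_{uv}$. Hence $A_x$ is granular exactly when $x\in Q$.

By Lemma 2.1(c), applied to the two corners, every $p$-optimal set is of the form $A_x$ with $x\in Q$. Write $p/(1-p)=\omega(1+\delta t)$, with $t$ in a fixed bounded interval. Then $x$ maximizes
$$G(x)=\sum_v\Big(\omega(1+\delta t)\,n_v^+g(\zeta_v^++\delta x_v^+)-n_v^-g(\zeta_v^-+\delta x_v^-)\Big)$$
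over $Q$.

*The limit.* As $\delta\to0$, the gradient of $G/\delta-\ell$ tends to zero uniformly. By (4), for small $\delta$ any point outside $Q_0$ is worse than its nearest point in $Q_0$. So all maximizers lie in $Q_0$. There, with $x_v=x_v^\pm$, Taylor's formula for $g'$ gives
$$\frac{\partial G}{\partial x_v}=\delta^2a_v\Big(t+\kappa(\xi_v^+)(e_v^++x_v)-\kappa(\xi_v^-)(e_v^-+x_v)+o(1)\Big)=\delta^2\big(a_vt-b_v+c_vx_v+o(1)\big),$$
uniformly in $x$ and $t$. Up to a term independent of $x$, the function $G/\delta^2$ therefore converges uniformly to $\Omega_t$ on $Q_0$.

Let $x^i$ be exposed at $t_i$, for $i=1,\dots,N$. By compactness, the maximizers of $G$ tend to $x^i$ as $(\delta,t)\to(0,t_i)$. Fix a small $\delta$. By Lemma 2.1(b), arbitrarily close to each $t_i$ there is a parameter with a unique optimal set. These $N$ sets are different. ∎

## Appendix C. Proof of Lemma 5.2

The program reads $q^2$ digits of $t$, one after another. A variable can react to a late digit only if the earlier digits have been cancelled from its objective coefficient. This is done by helper variables that attach to it. Helpers need helpers in turn, but the recursion will have depth at most $q$.

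**Variables and constraints.** Let $m=q^2$, and let $\theta_l=q^{-7l}$ for $l\in\mathbb Z$. For a digit string $s\in\{0,\dots,q-1\}^m$, put
$$t=\sum_{l=1}^ms_l\theta_l,\qquad t_{>j}=\sum_{1\le l\le m,\ l>j}s_l\theta_l .$$
Then $0\le t_{>j}\le q\theta_{j+1}\le\theta_j/4$. Below, $r$ ranges over $0,\dots,q-1$, and sums over levels start at 1.

The *controls* of level $l\in\{1,\dots,m\}$ are $y_l$ and the $z_{l,r}$. They have *precision* $\pi=l-1$. With the constant $y_0=0$, they satisfy
$$r\theta_l\le z_{l,r}-y_{l-1}\le2q\theta_l,\qquad y_l\le z_{l,r}.$$

Recursively, every variable $u$ *owns* the *helpers* $v=(u,l,r,\sigma)$ with $1\le l\le\pi(u)$ and $\sigma\in\{0,1\}$. Such a helper has level $l$ and precision $l-q$. It satisfies $x_v\ge x_u$ and the *floor constraint*
$$x_v\ge y_{l-1}+(r+1)\theta_l\quad\text{if }\sigma=1,\qquad x_v\ge z_{l,r}-q\theta_l\quad\text{if }\sigma=0.$$

Each variable owns at most $2q^3$ helpers, and there are at most $q$ generations of helpers. So the number $k$ of variables is $q^{O(q)}$. Put $H=k^2q^{7q}$. Give rate 1 to each helper, $H$ to each $y_l$, and $q^2H$ to each $z_{l,r}$. The rates sum to $q^{O(q)}$.

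**The point $x(s)$.** Set $y_l=\sum_{j\le l}s_j\theta_j$. Place $z_{l,r}-y_{l-1}$ at its upper bound if $r<s_l$, and at its lower bound otherwise. Then $y_l\le z_{l,r}$, with equality for $r=s_l$.

Call $(u,l,r,\sigma)$ *active* if $\sigma=\mathbf 1_{r<s_l}$, and *idle* otherwise. An active helper takes the value of its owner, and an idle one takes the value of its floor.

Let $W_l=[y_{l-1},y_{l-1}+2q\theta_l]$, so that $W_{l+1}\subseteq[y_l,y_l+\theta_l]\subseteq W_l$. An owner has a higher level than its helpers. By induction on the generation, every variable of level $l$ lies in $W_l$. Hence the owner of a helper of level $l$ lies in $[y_l,y_l+\theta_l]$. The floor of an active helper is at most $y_l$, and that of an idle helper is at least $y_l+\theta_l$. So $x(s)$ is feasible.

Since $y_m=t$, the $q^m$ points $x(s)$ are different. We add bounds on all variables, wide enough to keep these points feasible.

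**The objective.** The *cluster* of $u$ consists of $u$ and the clusters of its active helpers. Exactly one helper of $u$ is active for each pair $(l,r)$. Therefore the total rate $\rho(u)$ of the cluster does not depend on $s$. For a helper it depends only on the level $l$, and we write it as $\rho_l\le k$. Define
$$\mu(u,l)=a_u+q\sum_{j\le\pi(u),\ j<l+q}\rho_j.$$
Then $\mu(u,l)\le\rho(u)\le a_u+k$, and $\mu(u,l)=\rho(u)$ for $l>\pi(u)$. Put
$$\beta(y_l)=-\rho(y_l)\theta_l,\qquad\beta(z_{l,r})=\rho(z_{l,r})\big(r+\tfrac12\big)\theta_l,\qquad\beta(u,l,r,\sigma)=k\theta_{l-q}+\sigma\mu(u,l)\theta_l,$$
and
$$b_u=\beta(u)-qk\sum_{l\le\pi(u)}\theta_{l-q}.$$
None of these numbers depends on $s$.

Let $\Phi(u)$ be the sum of $a_vt-b_v$ over the cluster of $u$. We claim that
$$\Phi(u)=\rho(u)\,t_{>\pi(u)}-\beta(u).\tag{5}$$
By induction on the precision,
$$\begin{aligned}\Phi(u)&=a_ut-b_u+\sum_{l\le\pi(u)}\sum_r\big(\rho_lt_{>l-q}-k\theta_{l-q}-\mathbf 1_{r<s_l}\,\mu(u,l)\theta_l\big)\\&=\Big(a_ut+q\sum_{j\le\pi(u)}\rho_jt_{>j-q}\Big)-\sum_{l\le\pi(u)}\mu(u,l)s_l\theta_l-\beta(u).\end{aligned}$$
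The bracket equals $\sum_{l=1}^m\mu(u,l)s_l\theta_l$, which proves (5).

From (5) we obtain three estimates.

- A helper $v=(u,l,r,\sigma)$ has $0<-\Phi(v)\le H\theta_l/k+\sigma\rho(u)\theta_l$.
- We have $H\theta_l\le\Phi(y_l)\le2(q+1)H\theta_l$.
- $\Phi(z_{l,r})$ is positive if $r<s_l$ and negative otherwise. Moreover, $q^2H\theta_l/4\le|\Phi(z_{l,r})|\le2q^3H\theta_l$.

Since $\sum_u\rho(u)\le2q^5H$, the sum of $|\Phi|$ over all variables of level $l$ is $O(q^6H\theta_l)$. Consequently,
$$\sum_{\text{level of }v\,>\,l}|\Phi(v)|=O(H\theta_l/q),\tag{6}$$
with an absolute constant.

**Optimality.** Form a tree with root $y_0$ as follows.

- The parent of $z_{l,r}$ is $y_{l-1}$.
- The parent of $y_l$ is $z_{l,s_l}$.
- The parent of an active helper is its owner.
- The parent of an idle helper is the $y_{l-1}$ or $z_{l,r}$ in its floor constraint.

Each edge corresponds to a constraint that is tight at $x(s)$. Let $\Gamma(v)$ be the sum of the coefficients $a_wt-b_w$ over the subtree of $v$. For every $x$,
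$$\Omega_t(x)=\sum_v\Gamma(v)\big(x_v-x_{\operatorname{parent}(v)}\big).\tag{7}$$
We check, for large $q$, that $\Gamma(v)$ is positive when the tight constraint bounds this difference from above, and negative when it bounds it from below.

The subtree of a helper $v$ is its cluster, so $\Gamma(v)=\Phi(v)<0$.

The subtree of $y_l$ consists of its own cluster and the clusters of the controls and idle helpers of higher levels. By (6), $0<\Gamma(y_l)\le3qH\theta_l$.

The subtree of $z_{l,r}$ consists of its own cluster, the clusters of the idle helpers $(u,l,r,0)$, and, if $r=s_l$, the subtree of $y_l$. Hence
$$|\Gamma(z_{l,r})-\Phi(z_{l,r})|\le(1+3q)H\theta_l<q^2H\theta_l/4.$$
So $\Gamma(z_{l,r})$ has the sign of $\Phi(z_{l,r})$, as required.

Every term of (7) is therefore maximal at $x(s)$. Any maximizer must make all tree constraints tight, and these determine the point. Thus $x(s)$ is exposed for each of the $q^{q^2}$ strings $s$. ∎
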